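\documentclass[aps,pre]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short derivation of the optimal input signal distribution for the
band-limited fiber channel with small Kerr nonlinearity at large SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a finite sequence of orthonormal pulses that propagates according to
the nonlinear Schr\"odinger equation with additive Gaussian noise and is
projected on the same pulses at the receiver. Reznichenko, Chernykh, Sedov and
Terekhov found the mutual information, the optimal input distribution and the
capacity of this channel at large signal-to-noise ratio, through the second
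order in the Kerr coefficient $\gamma$. We obtain their formulas from
first-order perturbation theory alone: a conservation law of the linearized
equation supplies every second-order term that is needed. We use the
band-limited equation on a finite frequency grid, as in their path integral,
take the limit of small noise first, and bound the remainders in $\gamma$
uniformly in the grid spacing. The mutual information and the optimal
distribution are found for inputs in a ball of radius proportional to
$\gamma^{-1/2}$, and the capacity under the average power constraint alone. We
also prove, for arbitrary dispersion, that the $\gamma^2$ correction to the
capacity is negative, and that the $\gamma^4$ gain of the optimal input over
the Gaussian input restricted to this ball is positive.
\end{abstract}

\maketitle

\section{Introduction}

A linear channel with Gaussian noise carries at most $\log(1+\SNR)$ nats per
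complex symbol, and a Gaussian input attains this rate \cite{Shannon}. In an
optical fiber the Kerr effect couples the signal to the noise and moves part of
the signal out of the modes that the receiver measures. Both the rate and the
best input then change. At large signal-to-noise power ratio ($\SNR$) the
optimal input for the nondispersive per-sample channel was found in
Ref.~\cite{TRKT}. For a dispersive fiber, Ref.~\cite{TRT} expressed the mutual
information through the determinant of the linearized noise and calculated its
first nonlinear correction for a Gaussian input.

Reznichenko, Chernykh, Sedov and Terekhov \cite{RCST} treated a model that
includes the pulse shape and a projecting receiver. They found the mutual
information and the optimal input probability density function (PDF) through
the order $\gamma^2$. They also showed that the optimal input improves on the
Gaussian one only in the order $\gamma^4$. Their two derivations, by a path
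integral and by correlators, are the only ones known to us. Both expand the
noisy channel to the second order in $\gamma$, construct the conditional PDF
from its correlators, and calculate a Jacobian from the second-order noiseless
solution.

In the present paper we show that these second-order solutions are unnecessary.
The mutual information depends on two determinants, each of a matrix close to
the identity. To the second order, the logarithm of such a determinant requires
the matrix to the first order and only its \emph{trace} to the second. Both
traces follow from one exact conservation law. The whole perturbative
calculation thus reduces to Eqs.~\eqref{cons}--\eqref{dets} below. The answer
comes out as a combination of squared norms. From this form we deduce, for any
dispersion, two signs that Ref.~\cite{RCST} established numerically at nonzero
dispersion.

We also justify the large-$\SNR$ approximation, which is formal in
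Ref.~\cite{RCST}. Our statements concern the regularization used there to
define the path integral, with a finite band and a frequency grid. The limit
$\SNR\to\infty$ is taken before $\gamma\to0$. The mutual information and the
optimal PDF are found for amplitudes in the perturbative domain, while the
capacity formula needs no amplitude restriction.

Several ingredients are known. The conservation law is the Bogoliubov relation
for a linear amplifier \cite{Caves}; see Ref.~\cite{Ferrini} for the symplectic
description of fiber amplifiers. Preservation of phase volume was used to bound
the fiber capacity in Refs.~\cite{YKK,KM}. The projection at the receiver does
not preserve volume, and we use the conservation law to calculate the defect.
Capacity at small nonadditive noise was studied by Gorbunov \cite{Gorbunov},
and our optimizer has the form of the tilted Jeffreys prior of Ref.~\cite{YC}.
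The entropy form of Girsanov's theorem goes back to F\"ollmer; we take it from
Ref.~\cite{Lehec}.

Section~\ref{model} describes the channel and states the result.
Section~\ref{cond} gives the conditional PDF, Section~\ref{mutual} the mutual
information, and Section~\ref{optimal} the optimal input.
Appendix~\ref{limit} contains the estimates for the small-noise limit.
Appendix~\ref{compare} identifies our coefficients with those of
Ref.~\cite{RCST}, whose equations we cite by their arXiv numbers.

\section{Model of the channel}\label{model}

We measure time in units of the pulse spacing $T_0$, distance in units of the
fiber length $L$, and the field in units of $\sqrt P$, where $P$ is the average
power. Let $Q$ be the noise power per unit length and frequency. The small
parameters are
\begin{equation}
\eps=\gamma LP>0,\qquad \sigma^2=\frac{QL}{T_0P}=\frac1{\SNR}.
\end{equation}
The dispersion coefficient $\beta$ is an arbitrary real number.

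\subsection{The input signal model}

The fields have period $T\ge1$ and frequencies $|\omega|\le\tilde W/2$, where
$\tilde W$ is the noise bandwidth; compare Eq.~(19) and Appendix~A of
Ref.~\cite{RCST}. They form a space $\cH$ of finite complex dimension $N$, with
the scalar product $(f,g)=\int_0^Tf\bar g\,dt$. By the Cauchy--Schwarz
inequality,
\begin{equation}\label{kappa}
\sup_t|f(t)|^2\le\kappa\|f\|^2,\qquad \kappa=1+\tilde W/2\pi\ge N/T.
\end{equation}
Transposes, traces and determinants refer to the \emph{real} scalar product
$f\cdot g=\operatorname{Re}(f,g)$.

The input signal is $\sum_{k=-M}^MC_ks_k$, where the $n=2M+1$ pulses
$s_k\in\cH$ are orthonormal and otherwise arbitrary. We identify the vector $C$
with this signal, so that the power constraint is $\E\|C\|^2=n$. We denote the
span of the pulses by $V$, the orthogonal projector on $V$ by $\Pi$, and put
$\Pi^\perp=1-\Pi$. The main example is the periodic sinc pulse
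$s_k=T^{-1}\sum_{|\omega|<\pi}e^{-i\omega(t-k)}$, where $\omega\in2\pi\mathbb
Z/T$, $T\ge n$ is an odd integer, and $\tilde W\ge2\pi$.

\subsection{The signal propagation model}

Let $\cP$ be the orthogonal projector on $\cH$. Let $B(z)$ be the complex
Brownian motion in $\cH$ with variance $z$ per mode. The field obeys
$d\psi=[-i\beta\partial_t^2\psi+i\eps\cP(|\psi|^2\psi)]dz+\sigma dB$. The
unitary operators $U_z=e^{-i\beta z\partial_t^2}$ preserve the law of the
noise, so for $u=U_{-z}\psi$ we have
\begin{equation}\label{sde}
du=\eps f_z(u)\,dz+\sigma dB,\qquad u(0)=C,\qquad
f_z(u)=iU_{-z}\cP\big(|U_zu|^2U_zu\big).
\end{equation}
Note that $u\cdot f_z(u)=0$.

\subsection{The receiver model}

The receiver, whose band contains the spectra of the pulses, compensates the
dispersion and projects the field on the pulses. Its output is $Y=\Pi u(1)$. We
write $I$ for the mutual information of $C$ and $Y$, $h$ for the differential
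entropy, and $\KL$ for the relative entropy. The capacity $\mathcal C$ is the
supremum of $I$ over all input distributions with $\E\|C\|^2\le n$.

\subsection{The result}

Pulse indices run from $-M$ to $M$. For $c\in V$ put
\begin{gather}
g_{jk;l}(z)=U_{-z}\cP\big(U_zs_j\,U_zs_k\,\overline{U_zs_l}\big),\qquad
G_{jk;l}(z)=\int_z^1g_{jk;l}(z')\,dz',\nonumber\\
x_r=\sum_{j,l}c_j\bar c_l\,G_{rj;l}(0),\qquad
y_r(z)=\sum_{j,k}c_jc_k\,G_{jk;r}(z).\label{xy}
\end{gather}
Define the real quartic form $A=J+J_\Lambda$ by
\begin{equation}\label{A}
J(c)=\sum_r\Big(\|\Pi^\perp y_r(0)\|^2-4\|\Pi^\perp x_r\|^2\Big),\qquad
J_\Lambda(c)=2\sum_r\Big(\Big\|\Pi\!\int_0^1\!y_r\,dz\Big\|^2
-\int_0^1\!\|y_r\|^2dz\Big).
\end{equation}
This is the form $J_I^{jk;lm}c_jc_k\bar c_l\bar c_m$ of Ref.~\cite{RCST}, see
Appendix~\ref{compare}. Brackets $\langle\ldots\rangle$ denote the average over
the Gaussian PDF $p_0=\pi^{-n}e^{-\|c\|^2}$. The perturbative domain is the ball
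\begin{equation}
\Omega=\{c\in V:\ \theta\le1/20\},\qquad \theta=\eps\kappa\|c\|^2.
\end{equation}
Constants in estimates involving $\eps$ or $\theta$ depend only on $n$ and
$\tilde W$. The symbol $O(\eps^\infty)$ means $O(\eps^m)$ for every $m$.

\medskip\noindent\textbf{Theorem.}
\emph{For the channel described above and all sufficiently small $\eps$, the
following statements hold.}

(a) \emph{For every input PDF $p$ supported in $\Omega$ and of finite entropy,
$I-n\log\SNR$ tends, as $\sigma\to0$, to a limit}
\begin{equation}\label{Ta}
\cI[p]=h(C)-n\log\pi e+\eps^2\,\E A(C)+O\big(\eps^3\E\|C\|^6\big).
\end{equation}

(b) \emph{Among such PDFs with $\E\|C\|^2=n$ there is a unique maximizer of
$\cI$. In the $L^1$ norm it is}
\begin{equation}\label{Tb}
p_{opt}=p_0\Big\{1+\eps^2A(c)+\eps^2\langle A\rangle
\Big(1-\frac2n\|c\|^2\Big)\Big\}+O(\eps^3).
\end{equation}

(c) \emph{With no restriction on the support of the input, the upper and lower
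limits of $\mathcal C-n\log\SNR$ as $\sigma\to0$ both equal
$\cI[p_{opt}]+O(\eps^\infty)$, and}
\begin{equation}\label{Tc}
\cI[p_{opt}]=n\eps^2J_\Sigma+O(\eps^3),\qquad J_\Sigma=\langle A\rangle/n<0.
\end{equation}

(d) \emph{If $p_G$ is $p_0$ conditioned on $\Omega$, then}
\begin{equation}\label{Td}
\cI[p_{opt}]-\cI[p_G]=\frac{\eps^4}2\Big(\langle A^2\rangle-\langle A\rangle^2
-\frac4n\langle A\rangle^2\Big)+O(\eps^5),
\end{equation}
\emph{and the coefficient of $\eps^4$ is positive.}

\medskip
Equations \eqref{Ta}--\eqref{Td} are Eqs.~(40), (45), (47) and (49) of
Ref.~\cite{RCST}, supplied with remainders. For sinc pulses the coefficients of
$A$ are Riemann sums for the frequency integrals of that paper. Since the
remainders are uniform in $T$, the expansions persist when $T\to\infty$ after
$\sigma\to0$.

The ball $\Omega$ only makes explicit the condition under which an expansion in
$\gamma$ is meaningful. If an input with $\E\|C\|^2\le n$ lies outside $\Omega$
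with probability $q\le1/2$, then for small $\sigma$ conditioning it on $\Omega$
changes $I$ by $O(q\log(\SNR/q))$, see Appendix~\ref{large}. For the Gaussian
input $q=O(\eps^\infty)$, so the cutoff affects no order in $\gamma$.

\section{Conditional PDF}\label{cond}

Fix the input $c$. Let $\Phi(z)$ solve Eq.~\eqref{sde} without noise, and let
$F(c)=\Pi\Phi(1)$. We have $\|\Phi(z)\|=\|c\|$. The derivative of $f_z$ at
$\Phi(z)$ is $a+b$, where
\begin{equation}\label{ab}
av=2iU_{-z}\cP\big(|U_z\Phi|^2\,U_zv\big),\qquad
bv=iU_{-z}\cP\big((U_z\Phi)^2\,\overline{U_zv}\big).
\end{equation}
The operator $a$ is complex-linear and $a^T=-a$. The operator $b$ is antilinear
and $b^T=b$. By Eq.~\eqref{kappa}, $\eps\|a\|\le2\theta$ and
$\eps\|b\|\le\theta$.

Let $S_z$ be the propagator of the equation $v'=\eps(a+b)v$ from $z$ to $1$,
and let $R_z$ be the restriction of $S_z^T$ to $V$. Thus $R_z^T=\Pi S_z$ and
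\begin{equation}\label{R}
\partial_zR_z=\eps(a-b)R_z,\qquad R_1=1\ \text{on }V.
\end{equation}
This one map determines both the Jacobian matrix $D=F'(c)$ and the noise matrix
$\Sigma$:
\begin{equation}\label{DS}
D^T=\Pi R_0,\qquad \Sigma=\int_0^1R_z^TR_z\,dz.
\end{equation}
Gronwall's inequality gives, for all $c$,
\begin{equation}\label{gron}
\|D-1\|\le e^{3\theta}-1,\qquad e^{-6\theta}\le\Sigma\le e^{6\theta}.
\end{equation}
In particular, on $\Omega$ the matrices $D$, $DD^T$ and $\Sigma$ are within
$1/2$ of the identity.

Now write $u=\Phi+\sigma v$. Then $dv=\eps(a+b)v\,dz+dB+\nu\,dz$, where $\nu$
collects the terms quadratic and cubic in $v$. Appendix~\ref{moments} shows that
\begin{equation}\label{mom}
\E\sup_z\|v\|^6=O(1),\qquad \E\int_0^1\|\nu\|^2dz=O(\sigma^2).
\end{equation}
These and the other estimates in $\sigma$ are uniform for bounded $c$, with
constants that may depend on $T$. Therefore, in mean square,
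\begin{equation}\label{lin}
\zeta_\sigma:=\frac{Y-F(c)}\sigma=\int_0^1R_z^T(dB+\nu\,dz)=\zeta+O(\sigma),
\end{equation}
where $\zeta=\int_0^1R_z^TdB$ has the Gaussian PDF
\begin{equation}\label{gauss}
\varphi(\zeta)=\pi^{-n}(\det\Sigma)^{-1/2}\exp(-\zeta\cdot\Sigma^{-1}\zeta).
\end{equation}

We use the following form of Girsanov's theorem \cite[Proposition~1]{Lehec}: for
adapted $\nu$, the relative entropy of the path $B+\int\nu\,dz$ with respect to
$B$ is at most $\E\int\|\nu\|^2dz$. (The usual factor $1/2$ is absent because
the real components of $B$ have variance $z/2$.) The vectors $\zeta_\sigma$ and
$\zeta$ are the same linear function of these two paths, so
$\KL(\zeta_\sigma\|\zeta)=O(\sigma^2)$. In this sense the conditional PDF is
Gaussian. Since
$h(\zeta_\sigma)=-\E\log\varphi(\zeta_\sigma)-\KL(\zeta_\sigma\|\zeta)$, we
obtain
\begin{equation}\label{hc}
h(Y|C=c)=n\log(\pi e\sigma^2)+\tfrac12\log\det\Sigma(c)+O(\sigma).
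\end{equation}

\section{Mutual information}\label{mutual}

As the noise vanishes, the entropy of the output for an input in $\Omega$ tends
to $h(F(C))=h(C)+\E\log\det D$. Together with Eq.~\eqref{hc} this gives
\begin{equation}\label{I}
\cI[p]=h(C)-n\log\pi e+\E\,w(C),\qquad w=\log|\det D|-\tfrac12\log\det\Sigma.
\end{equation}
The passage to the limit is proved in Appendices~\ref{upper} and \ref{lower}.
For PDFs not supported in $\Omega$ we take Eq.~\eqref{I} as the definition of
$\cI$, allowing the value $-\infty$. Appendix~\ref{upper} also proves
\begin{equation}\label{conv}
\limsup_{\sigma\to0}\,(\mathcal C-n\log\SNR)\le
\sup\{\cI[p]:\ \E\|C\|^2\le n\}.
\end{equation}

We now calculate the two determinants for $c\in\Omega$. A real-linear map
$R:V\to\cH$ is the sum of a complex-linear part $R^+$ and an antilinear part
$R^-$. Put $\|R^\pm\|_2^2=\sum_r\|R^\pm s_r\|^2$. Evaluating the trace in the
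real basis $\{s_r,is_r\}$, we find
\begin{equation}\label{tr}
\tfrac12\tr R^TR=\|R^+\|_2^2+\|R^-\|_2^2.
\end{equation}
Equation \eqref{R} splits into $\partial_zR^\pm=\eps(aR^\pm-bR^\mp)$. Since $a$
is antisymmetric and $b$ is symmetric, $\|R^+s\|^2$ and $\|R^-s\|^2$ have the
same derivative, $-2\eps\,R^+s\cdot bR^-s$. This gives the conservation law
\begin{equation}\label{cons}
\|R_z^+\|_2^2-\|R_z^-\|_2^2=n.
\end{equation}
By Eqs.~\eqref{DS}, \eqref{tr} and \eqref{cons}, we have exactly
\begin{equation}\label{traces}
\begin{aligned}
\tfrac12\tr(\Sigma-1)&=2\int_0^1\|R_z^-\|_2^2\,dz,\\
\tfrac12\tr(DD^T-1)&=2\|\Pi R_0^-\|_2^2+\|\Pi^\perp R_0^-\|_2^2
-\|\Pi^\perp R_0^+\|_2^2.
\end{aligned}
\end{equation}
Every term on the right is the square of a quantity that vanishes at $\eps=0$.
Hence the first order of perturbation theory suffices.

To that order $R_z=1+\eps\int_z^1(b-a)\,dz'+O(\theta^2)$, and we may replace
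$\Phi=c+O(\theta\|c\|)$ by $c$ in $a$ and $b$. In the notation \eqref{xy},
\begin{equation}\label{first}
R_0^+s_r=s_r-2i\eps x_r+O(\theta^2),\qquad
R_z^-s_r=i\eps y_r(z)+O(\theta^2).
\end{equation}
The antisymmetric operator $a$ drops out of $\Sigma$ and $DD^T$ in the first
order. Each of these symmetric matrices therefore has the form
$\Gamma=1+2\Delta+O(\theta^2)$, with $\Delta=\Pi\int_0^1R_z^-dz$ for $\Sigma$
and $\Delta=\Pi R_0^-$ for $DD^T$. Expanding the logarithm and using
Eq.~\eqref{tr}, we get
\begin{equation}\label{logdet}
\tfrac12\log\det\Gamma=\tfrac12\tr(\Gamma-1)-\tfrac14\tr(\Gamma-1)^2+O(\theta^3)
=\tfrac12\tr(\Gamma-1)-2\|\Delta\|_2^2+O(\theta^3).
\end{equation}
Substitution of Eqs.~\eqref{traces} and \eqref{first} yields
\begin{equation}\label{dets}
\log\det D=\eps^2J(c)+O(\theta^3),\qquad
-\tfrac12\log\det\Sigma=\eps^2J_\Lambda(c)+O(\theta^3).
\end{equation}
These are the corrections to the output and conditional entropies, Eqs.~(39)
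and (30) of Ref.~\cite{RCST}. Their sum is $w=\eps^2A+O(\eps^3\|c\|^6)$, which
proves statement (a).

\section{Optimal input signal distribution}\label{optimal}

Put $\rho=\|c\|^2-n$. Then $\langle\rho\rangle=0$ and
$\langle\rho^2\rangle=n$. Since $A$ is homogeneous of degree four, radial
integration gives $\langle A\rho\rangle=2\langle A\rangle$. Define
\begin{equation}\label{gibbs}
p_{opt}=Z^{-1}p_0\,e^{w-\mu\rho}\,1_\Omega,\qquad
Z=\langle e^{w-\mu\rho}1_\Omega\rangle,
\end{equation}
where $\mu$ will be fixed by the power constraint.

Equation \eqref{gron} gives $w\le12n\theta$ everywhere, and Eq.~\eqref{dets}
gives $|w|=O(\theta)$ on $\Omega$. For small $\eps$ and $|\mu|\le1/8$ the
exponent $w-\mu\rho$ is thus at most $n+\|c\|^2/4$, and on $\Omega$ so is its
absolute value. Consequently we may apply Taylor's formula to the exponential
under the Gaussian average, and the complement of $\Omega$ contributes
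$O(\eps^\infty)$ to the averages below.

The power constraint becomes
$0=\langle\rho\,e^{w-\mu\rho}1_\Omega\rangle
=2\eps^2\langle A\rangle-n\mu+O(\eps^3+\mu^2)$. By the intermediate value
theorem it has a root
\begin{equation}\label{mu}
\mu=\frac2n\eps^2\langle A\rangle+O(\eps^3),\qquad\text{and then}\qquad
\log Z=\eps^2\langle A\rangle+O(\eps^3).
\end{equation}
On $\Omega$ we therefore have
\begin{equation}\label{xi}
\xi:=\log\frac{p_{opt}}{p_0}=\eps^2A_\perp+O\big(\eps^3(1+\|c\|^6)\big),\qquad
A_\perp=A-\langle A\rangle-\frac2n\langle A\rangle\rho.
\end{equation}
This gives the expansion \eqref{Tb}. For any PDF $p$ on $\Omega$,
Eqs.~\eqref{I} and \eqref{gibbs} give the identity
\begin{equation}\label{id}
\cI[p]=\log Z+(1+\mu)\,\E\rho-\KL(p\|p_{opt}).
\end{equation}
Under the power constraint $\E\rho=0$. Hence $p_{opt}$ is the unique maximizer
and $\cI[p_{opt}]=\log Z$. This proves (b) and the expansion in
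Eq.~\eqref{Tc}.

The same identity, with $1_\Omega$ omitted from Eq.~\eqref{gibbs}, shows that
every PDF with $\E\rho\le0$ satisfies
$\cI[p]\le\log\langle e^{w-\mu\rho}\rangle=\log Z+O(\eps^\infty)$. Together
with Eq.~\eqref{conv} this bounds the capacity from above, and the input
$p_{opt}$ bounds it from below. This proves the capacity statement in (c).

For $p_G$ we have $\E\rho=O(\eps^\infty)$. Since
$\langle e^\xi1_\Omega\rangle=1$, Eq.~\eqref{id} gives
\begin{equation}\label{gap}
\cI[p_{opt}]-\cI[p_G]=\big\langle(e^\xi-1-\xi)1_\Omega\big\rangle+O(\eps^\infty)
=\frac{\eps^4}2\langle A_\perp^2\rangle+O(\eps^5).
\end{equation}
The polynomial $A_\perp$ is $A$ minus its projections on the orthogonal
functions $1$ and $\rho$. Therefore
$\langle A_\perp^2\rangle=\langle A^2\rangle-\langle A\rangle^2-4\langle
A\rangle^2/n$, which is Eq.~\eqref{Td}. Only the signs remain to be proved.

\subsection{Arbitrary dispersion}

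Put $G^\perp_{jk;r}=\Pi^\perp G_{jk;r}(0)$. We apply
$\langle c_jc_k\bar c_l\bar c_m\rangle=\delta_{jl}\delta_{km}+\delta_{jm}\delta_{kl}$
to Eq.~\eqref{A} and use $G_{jk;r}=G_{kj;r}$. The result is
\begin{equation}\label{sign}
-nJ_\Sigma=2\sum_{j,k,r}\|G^\perp_{jk;r}\|^2
+4\sum_r\Big\|\sum_jG^\perp_{rj;j}\Big\|^2
+4\sum_{j,k,r}\Big(\int_0^1\|G_{jk;r}\|^2dz
-\Big\|\Pi\int_0^1G_{jk;r}\,dz\Big\|^2\Big).
\end{equation}
By the Cauchy--Schwarz inequality each bracket in the last sum is nonnegative,
and it can vanish only if $G_{jk;r}$ is independent of $z$. But
$\partial_z(G_{kk;k},s_k)=-\int|U_zs_k|^4dt<0$. Hence $J_\Sigma<0$.

In particular $A\ne0$. Since $A$ is the quartic part of $A_\perp$, it follows
that $\langle A_\perp^2\rangle>0$. The theorem is proved.

\subsection{Zero dispersion case}

As a check, let $\beta=0$, and let the pulses be real with their triple
products inside the band. Then $G_{jk;r}=(1-z)s_js_ks_r$. In terms of
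$\cS(t,t')=\sum_ks_k(t)s_k(t')$, Eq.~\eqref{sign} reads
\begin{equation}
nJ_\Sigma=-\frac{22}3\int\cS(t,t)^3dt+\iint\big[3\cS(t,t')^4
+4\cS(t,t')^2\cS(t,t)\cS(t',t')\big]dt\,dt',
\end{equation}
in agreement with Eq.~(59) of Ref.~\cite{RCST}. For translates of one pulse $s$
with disjoint supports, the right-hand side equals $-n(22N_6-21N_4^2)/3$, where
$N_\lambda=\int s^\lambda dt$. This is the coefficient in Eq.~(54) of that
paper.

\section{Conclusion}

For the band-limited channel on a finite frequency grid, at large $\SNR$ and
small nonlinearity, the Jacobian and the noise covariance are both determined
by the linear equation \eqref{R}. Its conservation law fixes their second-order
traces, so the $\gamma^2$ correction to the mutual information follows from the
first-order formulas \eqref{first}. The identity \eqref{id} then gives the
optimal PDF in the perturbative domain, the capacity, and the gain over the
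Gaussian input. We have not considered the stochastic equation directly on the
infinite time axis, or the numerical evaluation of the coefficients, for which
see Ref.~\cite{RCST}.

\appendix

\section{Details of the small-noise limit}\label{limit}

Here $\eps\le1$ and $T$ are fixed, and $\sigma$ is small enough; in particular
$N\sigma^2\le1$. The letter $K$ denotes constants that depend only on $n$ and
$\tilde W$.

\subsection{Moment estimates}\label{moments}

Since $u\cdot f_z(u)=0$, It\^o's formula gives
$d\|u\|^2=N\sigma^2dz+2\sigma\,u\cdot dB$. This is the equation of a squared
Bessel process, whose solution is unique in law \cite[Ch.~XI, \S1]{RY}. Thus
$u$ does not explode, and the process $\|u\|$ has the same law as
$\|c+\sigma B\|$.

Put $m=\sup_z\|u(z)\|$. For any fixed $\lambda$, the mean
$\E e^{\lambda m^2}$ is therefore bounded as $\sigma\to0$, uniformly for
bounded $c$. On the ball of radius $m$, which contains $u$ and $\Phi$, the map
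$f_z$ has Lipschitz constant $3\kappa m^2$. Gronwall's inequality gives
$\sup\|v\|\le e^{3\kappa m^2}\sup\|B\|$, and the first estimate in
Eq.~\eqref{mom} follows by the Cauchy--Schwarz inequality. The second follows
from $\|\nu\|\le\kappa(3\sigma\|c\|\|v\|^2+\sigma^2\|v\|^3)$.

This argument and that of Section~\ref{cond} apply to any initial point in
$\cH$, and their constants do not depend on $\beta$ or on the origin of $z$.

\subsection{Large amplitudes}\label{large}

We claim that, for all $c$ simultaneously,
\begin{equation}\label{crude}
h(Y|C=c)\ge n\log\sigma^2-n\log(2+\|c\|^2)-K.
\end{equation}
Let $\tau<1$ be the first $z$ at which $(1-z)(1+\|u(z)\|^2)=1$. It exists by
continuity. Put $\ell=1-\tau$ and condition on $\tau$ and $u(\tau)$, which can
only decrease the entropy.

By the strong Markov property, $\hat u(z)=\sqrt\ell\,u(\tau+\ell z)$ solves
Eq.~\eqref{sde} with $f_{\tau+\ell z}$ in place of $f_z$ and with noise
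amplitude $\sigma\ell\le\sigma$. Moreover $\|\hat u(0)\|\le1$. By
Eqs.~\eqref{gron} and \eqref{hc}, the conditional entropy of $\Pi\hat u(1)$ is
at least $n\log(\sigma^2\ell^2)-K$. That of $Y=\ell^{-1/2}\Pi\hat u(1)$ is
therefore at least $n\log(\sigma^2\ell)-K$. Finally,
$\E\ell^{-1}=1+\E\|u(\tau)\|^2\le2+\|c\|^2$ by optional stopping, and Jensen's
inequality gives Eq.~\eqref{crude}.

We also have $\E\|Y\|^2\le\E\|C\|^2+1$. The Gaussian upper bound on $h(Y)$ and
Eq.~\eqref{crude} then give, for every input,
\begin{equation}\label{crudeI}
0\le I\le n\log\SNR+2n\log(2+\E\|C\|^2)+K.
\end{equation}

Now let an input with $\E\|C\|^2\le n$ lie outside $\Omega$ with probability
$q\le1/2$. The chain rule gives $I=(1-q)I_{in}+qI_{out}+O(q\log(1/q))$, where
$I_{in}$ and $I_{out}$ refer to the input conditioned on $\Omega$ and on its
complement. These inputs have second moments at most $2n$ and $n/q$. By
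Eq.~\eqref{crudeI}, $I-I_{in}=O(q\log(\SNR/q))$, as stated after the theorem.

\subsection{Upper bound on the mutual information}\label{upper}

Take $\sigma_j\to0$ and any inputs $C^{(j)}$ with bounded second moments.
Passing to a subsequence, we may assume that they converge in law to some $C$.
Then $\E\|C\|^2\le\liminf\E\|C^{(j)}\|^2$. By Eq.~\eqref{lin}, the outputs
$Y^{(j)}$ converge in law to $F(C)$.

Entropy is upper semicontinuous under convergence in law with bounded second
moments. Indeed, up to a constant, $h(Y)$ is $\E\|Y\|$ minus the relative
entropy with respect to the PDF proportional to $e^{-\|y\|}$. The first term
converges and the second is lower semicontinuous. Hence
\begin{equation}\label{hY}
\limsup h(Y^{(j)})\le h(F(C))\le h(C)+\E\log|\det D(C)|,
\end{equation}
where $h=-\infty$ for a distribution without a PDF.

To check the last inequality we may assume that $F(C)$ has a PDF $p_F$. Then
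$C$ has a PDF $p$, because $F$ maps null sets to null sets, and
$\det D(C)\ne0$ almost surely by Sard's theorem. The change of variables
formula gives $p_F(F(C))\ge p(C)/|\det D(C)|$ almost surely, as required.

The convergence in Eq.~\eqref{hc} is uniform on bounded sets, and the lower
bound $\log(2+\|C^{(j)}\|^2)$ appearing in Eq.~\eqref{crude} is uniformly
integrable. By Fatou's lemma,
\begin{equation}
\liminf\big[h(Y^{(j)}|C^{(j)})-n\log(\pi e\sigma_j^2)\big]
\ge\tfrac12\E\log\det\Sigma(C).
\end{equation}
The right-hand side is finite by Eq.~\eqref{gron}. Subtracting from
Eq.~\eqref{hY}, we find that the upper limit of $I-n\log\SNR$ is at most the
expression \eqref{I} for the input $C$. A constant sequence of inputs gives the
upper bound in Eq.~\eqref{I}. A sequence that approaches the capacity gives
Eq.~\eqref{conv}.

\subsection{Lower bound on the mutual information}\label{lower}

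Let $C$ have a PDF of finite entropy supported in $\Omega$. On this convex set
$\|D-1\|\le1/2$, so $\|F(c)-F(c')\|\ge\|c-c'\|/2$. Choose measurably a point
$\hat C\in\Omega$ that minimizes $\|F(\hat C)-Y\|$, and put
$e_\sigma=(\hat C-C)/\sigma$. Then $\|e_\sigma\|\le4\|\zeta_\sigma\|$, so
$e_\sigma$ has a bounded sixth moment.

Almost surely $C$ is an interior point of $\Omega$. By the inverse function
theorem and Eq.~\eqref{lin}, $e_\sigma\to D^{-1}\zeta$ in probability. Given
$C$, this limit is Gaussian with covariance $\Xi(C)/2$, where
$\Xi=D^{-1}\Sigma(D^{-1})^T$. The matrix $\Xi$ is continuous and positive
definite on $\Omega$, and $\frac12\log\det\Xi=-w$.

Compare the posterior PDF of $C$ with the Gaussian PDF of mean $\hat C$ and
covariance $\sigma^2\Xi(\hat C)/2$. Since relative entropy is nonnegative,
\begin{equation}
h(C|Y)\le n\log(\pi\sigma^2)-\E w(\hat C)
+\E\big[e_\sigma\cdot\Xi(\hat C)^{-1}e_\sigma\big]
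=n\log(\pi e\sigma^2)-\E w(C)+o(1).
\end{equation}
As $I=h(C)-h(C|Y)$, this is the lower bound in Eq.~\eqref{I}.

\section{Comparison of the coefficients}\label{compare}

By Parseval's identity, the frequency integrals of Appendix~A of
Ref.~\cite{RCST}, taken on the grid, are
\begin{gather*}
a_1^{jk;lm}=\int_0^1(g_{jk;l}(z),s_m)\,dz,\qquad
A_2^{jkl;mpq}=\int_0^1\!dz_1\int_0^{z_1}\!dz_2\,
\big(g_{jk;m}(z_2),g_{pq;l}(z_1)\big),\\
b_1^{jk;lm}=\int_0^1z\,(g_{jk;l}(z),s_m)\,dz,\qquad
b_2^{jk;lm}=\sum_r\int_0^1\!\!\int_0^1\min(z_1,z_2)
\big(g_{jk;r}(z_2),g_{lm;r}(z_1)\big)dz_1dz_2.
\end{gather*}
Contract the tensor in Eqs.~(A15)--(A16) of that paper with
$c_jc_k\bar c_l\bar c_m$. The products of $a_1$ give
$\sum_r(4\|\Pi x_r\|^2-\|\Pi y_r(0)\|^2)$. Each term with $A_2$ combines with
its complex conjugate into an integral over the whole square
$0\le z_1,z_2\le1$, and together they give
$\sum_r(\|y_r(0)\|^2-4\|x_r\|^2)$. The sum is $J(c)$.

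In Eq.~(A43) of that paper, the term $2b_1b_1$ gives
$2\sum_r\|\Pi\int_0^1y_r\,dz\|^2$, and the term $-2b_2$ gives
$-2\sum_r\int_0^1\|y_r\|^2dz$. The sum is $J_\Lambda(c)$. Thus
$A=J_I^{jk;lm}c_jc_k\bar c_l\bar c_m$ and
$\langle A\rangle=J_I^{rs;rs}+J_I^{rs;sr}$, with summation over repeated
indices.

\end{document}
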